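# Near-Optimal Cost in Multi-Armed-Bandit Adaptive Ranking Can Require an Almost Linear Number of Batches

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how many batches of workers are needed for adaptive ranking, where $K$ arms are split greedily into ordered classes of range $\alpha$. Let $\Lambda=\min\{K,\lceil 1/\alpha\rceil\}$, and let $H$ be the gap-dependent cost that a simple $\epsilon$-differentially private algorithm attains up to a logarithmic factor. We prove that any algorithm, private or not, that succeeds with probability $2/3$ within $\Lambda^{o(1)}H$ pulls needs $\Lambda^{1-o(1)}$ batches in the worst case. When $K$, $1/\alpha$, $1/\epsilon$ and the inverse gaps are polynomial in $\Lambda$, the private algorithm uses $\mathcal O(\Lambda\log\Lambda)$ batches, so the exponent is tight. In contrast, ranking into classes of prescribed sizes needs only logarithmically many batches for such gaps. The proof rests on a lower bound for randomized parallel pointer chasing in which pointers cannot cross.**

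***Index Terms*—Adaptive ranking, multi-armed bandits, crowdsourcing, batch complexity, differential privacy**

## I. Introduction

A crowdsourcing platform that ranks items spends money on every worker, and it spends time whenever it waits for one batch of answers before posting the next. For the standard ranking tasks of multi-armed bandits, these costs hardly conflict. The best arm, the top arms, or classes of prescribed sizes can be found by halving the confidence radius in every batch and dropping the settled arms. This gives a near-optimal cost, with a number of batches logarithmic in the inverse of the smallest gap [3], [4].

Chen et al. [1] introduced *adaptive ranking*, which prescribes the quality range $\alpha$ of a class instead of its size. The first class contains all arms within $\alpha$ of the best arm, and the rule is repeated on the remaining arms. Their goal was to compute this ranking privately at minimum cost. Their algorithm PPAR collects rewards in batches and forms the classes one after another. Its cost bound charges every arm as if it were the hardest one, although a platform would prefer to pay for each arm according to its own difficulty. *Can this smaller cost be reached while working on many classes at once?*

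We show that, in the worst case, it essentially cannot. Let $\Lambda=\min\{K,\lceil1/\alpha\rceil\}$, which bounds the number of classes. Let $H$ be the gap-dependent cost and $\Delta_{\min}$ the smallest gap, both defined in Sec. III. The contributions are as follows.

- **A benchmark.** If $\Delta_{\min}>0$, an $\epsilon$-differentially private elimination algorithm has cost $H$ up to a logarithmic factor and uses $\mathcal O(\Lambda\log(2/\Delta_{\min}))$ batches (Theorems 5.1 and 5.2). This part uses standard techniques.
- **The main result.** For every $\theta>0$ there is $\theta'>0$ such that, for large $\Lambda$, no algorithm succeeds with probability $2/3$ on every instance using $\Lambda^{1-\theta}$ batches and $\Lambda^{\theta'}H$ pulls (Theorem 6.1 and Corollary 6.1). This holds without a privacy constraint, for Bernoulli arms with $\Delta_{\min}=\min\{\epsilon,\alpha/K^2\}$, and even for deciding whether two given arms share a class.
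- **The method.** We prove an almost linear round lower bound for following non-crossing pointers with little extra work, and encode the pointers as arms.

For example, take $\alpha=1/K$ and constant $\epsilon$, with all gaps at least $K^{-3}$. At near-optimal cost, classes of prescribed sizes take $\mathcal O(\log K)$ batches, whereas classes of prescribed range can take $K^{1-o(1)}$. The lower bound is asymptotic, and its constants are large.

Sec. II discusses related work and Sec. III defines the problem. Secs. IV and V present and analyze the benchmark algorithm. Sec. VI proves the lower bound, and Sec. VII concludes.

## II. Related Work

Ranking into classes of prescribed sizes was studied by Katariya et al. [2]. Karpov and Zhang [3] gave almost tight trade-offs between its pulls and batches. Limited adaptivity for the best arm and the top arms was studied in [4]–[6]. Tuynman and Degenne [7] asked how many batches a general pure exploration problem needs in order to approach the fully sequential cost. Their batch bounds are roughly logarithmic in the complexity of the instance, but the cost of their general algorithm has a confidence-independent term with an extra factor $K$. Our result shows that, for adaptive ranking at constant confidence, a polynomial overhead is unavoidable with so few batches.

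Private elimination with fresh samples and Laplace noise is due to Sajed and Sheffet [8], and our benchmark follows their design. Jourdan and Azize [9] determined the asymptotic cost of private best arm identification for Bernoulli arms up to a constant.

Pointer chasing is the classical source of round lower bounds [10]–[13]. Those bounds use unrestricted pointers. In adaptive ranking, the map from the best mean of one class to that of the next is monotone, so only non-crossing pointers are available, as in monotone branching programs [14]. Hidden paths in grids have been used for lower bounds on local search in rounds [15] and on finding stationary points [16].

Our hard distribution uses the dyadic decomposition behind private continual counting [17], [18], which PPAR also employs. We turn it into a Gibbs weight in the style of the exponential mechanism [19]. Related potentials appear in online discrepancy [20]. Lemma 6.3 is a direct product argument in the style of [21], and the last part of Lemma 6.2 is a discrete form of Glaeser's inequality [22].

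## III. System Model and Problem

### A. Model

There are $K$ arms. A pull of arm $i$ recruits a new worker and returns an independent reward in $[0,1]$ with unknown mean $\beta_i$. An algorithm proceeds in *batches*. It chooses a finite multiset of arms, using earlier observations and internal randomness, and then receives all the rewards together.

### B. Adaptive Ranking Problem

*Definition 3.1 (Adaptive Ranking [1]):* Fix $\alpha\in(0,1)$. Given $C_1,\dots,C_{l-1}$, let $b_l$ be the largest mean among the remaining arms. The class $C_l$ consists of the remaining arms with mean at least $b_l-\alpha$. The resulting partition $C_1,\dots,C_L$ is the *$\alpha$-ranking*.

We call an arm of mean $b_l$ an *anchor*, and $b_l-\alpha$ its *cut*. Successive anchors differ by more than $\alpha$, so $L\le\Lambda$.

*Definition 3.2 (Differential Privacy):* Let each worker hold a vector of $K$ rewards. An algorithm is $\epsilon$-differentially private if changing one worker's vector changes the probability of any event concerning its released values by a factor of at most $e^\epsilon$. The released values include the batches chosen and the ranking.

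Throughout, $\epsilon\in(0,1]$. Let $g_l$ be the smallest distance from the cut $b_l-\alpha$ to a mean in $C_l\cup\dots\cup C_L$. We assume $\Delta_{\min}:=\min_l g_l>0$ and define

$$\Delta_i=\min_l\,\max\Big\{g_l,\ \min\{|\beta_i-b_l|,\,|\beta_i-b_l+\alpha|\}\Big\},\qquad H(\beta)=\sum_{i=1}^K\Big(\frac1{\Delta_i^2}+\frac1{\epsilon\Delta_i}\Big).$$

Thus an arm is expensive if it is close to a cut, or close to an anchor whose cut must be located precisely.

An algorithm *solves $\beta$ with $T$ pulls and $R$ batches* if, with probability at least $2/3$, it outputs the $\alpha$-ranking after at most $T$ pulls and $R$ batches.

## IV. Algorithm

Fix a failure probability $\delta\in(0,1/3]$. A *level-$j$ estimate* $\hat\mu_{i,j}$ is obtained by summing

$$n_j=\big\lceil(2\cdot4^j+2^{j+1}/\epsilon)\ln(6Kj^2/\delta)\big\rceil$$

fresh rewards of arm $i$, adding $\mathrm{Lap}(1/\epsilon)$ noise, and dividing by $n_j$. Each estimate is computed at most once and then stored. An integer $u\ge1$ trades pulls for batches.

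**Algorithm 1: Private batched ranking**

While unranked arms remain, form the next class $C_l$ as follows. Initialize both the undecided set $\mathcal U$ and the candidate set $\mathcal A$ to the unranked arms. For $j=1,2,\dots$, until $\mathcal U$ is empty:

1. Request the missing level-$j$ estimates of the arms in $\mathcal U\cup\mathcal A$. If any is missing, add $u-1$ other arms that lack a level-$j$ estimate, or all of them if there are fewer. Compute these estimates in one batch.
2. Let $\hat b=\max_{i\in\mathcal A}\hat\mu_{i,j}$. Delete from $\mathcal A$ the arms with $\hat\mu_{i,j}<\hat b-2^{1-j}$.
3. Delete from $\mathcal U$ the arms with $|\hat\mu_{i,j}-\hat b+\alpha|>2^{1-j}$. Put those of them with $\hat\mu_{i,j}>\hat b-\alpha$ into $C_l$.

## V. Algorithm Analysis

### A. Adaptive Ranking Analysis

*Theorem 5.1:* Let $j^*=\log_2(8/\Delta_{\min})$. With probability at least $1-\delta$, Algorithm 1 outputs the $\alpha$-ranking using $\mathcal O(uH\ln(Kj^*/\delta))$ pulls and at most $j^*\min\{L,\lceil K/u\rceil\}$ batches.

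*Proof.* By Hoeffding's inequality and the Laplace tail bound, $|\hat\mu_{i,j}-\beta_i|>2^{-j}$ has probability at most $\delta/(2Kj^2)$. Assume that none of these events occurs, which has probability at least $1-\delta$.

The anchor then stays in $\mathcal A$, and $|\hat b-b_l|\le2^{-j}$. Hence all decisions in Step 3 are correct. After level $j$, the means in $\mathcal U$ are within $2^{2-j}$ of the cut and those in $\mathcal A$ are within $2^{2-j}$ of $b_l$. If level $j+1$ is run, then $\mathcal U\neq\emptyset$, so $g_l\le2^{2-j}$.

Therefore arm $i$ is requested at level $j$ only if $2^j\le8/\Delta_i$. Summing $n_j$ over these pairs gives $\mathcal O(H\ln(Kj^*/\delta))$, and the added arms multiply this by at most $u$.

There is at most one level-$j$ batch per class. Each such batch either treats at least $u$ new arms or completes level $j$ for all arms. This gives the batch bound. □

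### B. Privacy Preserving

*Theorem 5.2:* Algorithm 1 is $\epsilon$-differentially private, even if all estimates are released.

*Proof.* Given the earlier estimates, the assignment of workers in the next batch is fixed. One worker affects at most one sum, by at most $1$. Hence one factor in the joint density of the estimates changes, by a ratio of at most $e^\epsilon$. All other released values are functions of the estimates. □

By these theorems, an algorithm whose cost is near-optimal among private algorithms on every instance cannot spend much more than $H$ pulls. We now show how many batches this forces.

## VI. Lower Bound Analysis

The anchors form a path through non-crossing pointers, and two shortcuts must be ruled out. If paths from different starting points merge quickly, an algorithm can start in the middle and soon join the true path. If all paths move in parallel, it can read their common movement anywhere.

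We let the paths move in parallel, but hide rare *defects* near the true path. An algorithm that works on many positions at once must then pay twice: first to locate the path, and again to look for defects. A recursive construction multiplies this constant loss into a polynomial one.

### A. Ordered Programs

*Definition 6.1:* An *ordered program* of length $n$ has linearly ordered layers of nodes, numbered $0,\dots,n$. Layer $0$ is a single entry. Layer $n$ consists of two exits, with $-$ below $+$. Every non-exit node $v$ has successors $v^-\le v^+$ in the next layer, and $v_1^+\le v_2^-$ whenever $v_1<v_2$. The *width* is the largest size of a layer. An *input* $z$ gives each non-exit node a sign $z_v$. Its *path* starts at the entry and moves from $v$ to $v^{z_v}$.

We identify signs with $\pm1$. Fix $\Delta\in(0,1/4)$. Each non-exit node has two means in $[1/4,3/4]$ at distance $2\Delta$, one for each sign. Pulling $v$ returns an independent Bernoulli reward with the mean selected by $z_v$. The results below hold for every choice of these means.

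Let $J$ be an integer larger than a sufficiently large absolute constant. In Secs. VI-A to VI-C, asymptotic notation refers to $J\to\infty$ and hides only absolute constants.

**TABLE I. Parameters of the construction**

| Parameter | Meaning |
|---|---|
| $D=2^J$ | columns per segment |
| $B=J^{45}$, $\ S=BD$ | numbers of segments and of columns |
| $M=J^{24}$ | expected number of defects |
| $W=J^{20}$, $\ w=2W+1$ | height bound, and maximum sites per column |
| $m=J^{28}$ | columns in each half of a window |
| $\gamma=1/(2J)$ | discount for large batches |
| $\zeta=J^{-22}$ | indistinguishability level |

A *strategy* is a deterministic batched algorithm. Its *transcript* $\sigma$ lists its nonempty batches and their answers. A transcript with batch sizes $q_1,q_2,\dots$ has *weight* $\sum_r q_r^{1-\gamma}$. A strategy has *budget* $N$ if all its transcripts have weight at most $N$. We consider only finite budgets.

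The restriction of a transcript to a set of nodes omits all other pulls and any batch left empty. For a law $P$ on inputs, $P(\sigma)$ is the probability that the listed pulls give the listed answers. It is positive and does not depend on the strategy.

We use the Hellinger metric, given by $d_H^2(P,P')=1-\sum\sqrt{PP'}$. It does not increase when a function is applied, and $d_H^2\le d_{TV}\le\sqrt2\,d_H$.

*Lemma 6.1 ([23], [24]):*

(a) Let $F$ be a function of independent variables, and suppose changing the $i$-th variable changes $F$ by at most $a_i$. Then $\mathbb E e^{y(F-\mathbb EF)}\le\exp(y^2\sum_i a_i^2/8)$ for all real $y$.

(b) Consider independent centered variables in $[-1,1]$ with total variance at most $v$. The probability that some partial sum has absolute value at least $x$ is at most $2\exp(-x^2/(2v+2x/3))$.

*Lemma 6.2:* Let $f$ be the mass function of a sum of independent variables, each supported on two adjacent integers. If the sum has variance $v>0$, then uniformly in $j$,

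$$f(j)=\mathcal O(v^{-1/2}),\qquad |f(j+1)-2f(j)+f(j-1)|=\mathcal O(v^{-3/2}),$$

$$\big(\sqrt{f(j+1)}-\sqrt{f(j-1)}\big)^2=\mathcal O(v^{-3/2}).$$

*Proof.* On $[-\pi,\pi]$, the characteristic function has modulus at most $e^{-2v\sin^2(y/2)}\le e^{-2vy^2/\pi^2}$. Fourier inversion gives the first two bounds, since a second difference multiplies the integrand by at most $y^2$ in modulus.

Let $a>0$ bound the absolute second differences, and suppose $d=f(j)-f(j+1)>0$. For $i=\lceil d/a\rceil$,

$$0\le f(j+i)\le f(j)-id+ai(i-1)/2\le f(j)-id/2.$$

Thus $f(j)\ge d^2/(2a)$, and $(\sqrt{f(j)}-\sqrt{f(j+1)})^2\le d^2/f(j)\le2a$. The case $d<0$ follows by reflection. Combining two consecutive steps gives the third bound. □

*Lemma 6.3:* Take disjoint sets of nodes, each with its own budget and a function $\phi_i\ge0$ of its transcripts. Suppose every strategy on the $i$-th set within its budget satisfies $a_i\le\sum_\sigma\phi_i(\sigma)\le a_i'$, where the sum is over final transcripts. Then every joint strategy that respects all these budgets satisfies

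$$\prod_i a_i\le\sum_\sigma\prod_i\phi_i(\sigma_i)\le\prod_i a_i',$$

where $\sigma_i$ is the restriction to the $i$-th set.

*Proof.* Let $\psi_i(\sigma_i)$ be the minimum, over all continuations of $\sigma_i$ within the budget, of the sum of $\phi_i$ over their final transcripts. Stopping is allowed, so $\psi_i\le\phi_i$. For any affordable next batch, $\psi_i(\sigma_i)$ is at most the sum of $\psi_i$ over the possible answers.

The answers to a joint batch range over a product set, so $\prod_i\psi_i$ satisfies the same inequality. Induction on the strategy tree proves the lower bound. Maxima in place of minima give the upper bound. □

### B. The Hard Distributions

We first construct a walk that stays in a narrow strip, although its individual steps are hard to predict. For $\xi\in\{\pm1\}^D$, write $\xi(I)=\sum_{t\in I}\xi_t$ and

$$\Phi(\xi)=J^{-16}\sum_I|\xi(I)|,$$

where $I$ ranges over the dyadic intervals of length at least $2$. We use three laws:

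- $\nu_0$ is proportional to $e^{-\Phi}$;
- $\nu_1$ is $\nu_0$ conditioned on $\sum_t\xi_t=0$;
- $\nu$ is $\nu_1$ conditioned on all prefix sums lying in $[-W,W]$.

*Lemma 6.4:*

(a) $\nu_0(\sum_t\xi_t=0)\ge1/(D+1)$, and $d_{TV}(\nu,\nu_1)\le D^2e^{-J^2}$.

(b) Let $\mu$ be a product law on at most $2m$ signs. Let $\xi$ be a function of these signs such that changing one sign changes at most two coordinates of $\xi$. Then the law $\mu'\propto e^{-\Phi(\xi)}\mu$ satisfies $\mu'(E)\le\sqrt{2\mu(E)}$ for every event $E$.

*Proof.* (a) Call a nonnegative function on $\mathbb Z$ *peaked* if it is even and nonincreasing on the nonnegative integers. Products of peaked functions are peaked. So are convolutions with a finitely supported factor, as one sees by decomposing into indicators of centered intervals.

Let $\omega(j)=\exp(-2|j|J^{-16})$. For $|I|=2$, let $F_I$ take the values $1,2,1$ on $-1,0,1$ and vanish elsewhere. For the whole interval, let $G_I\equiv1$ in the case of $\nu_0$, and $G_I=\mathbf 1_{\{0\}}$ in the case of $\nu_1$. If $|I|\ge4$ and $I$ has halves $I',I''$, in either order, put

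$$F_I=(\omega F_{I'})*(\omega F_{I''}),\qquad G_{I'}=(\omega G_I)*(\omega F_{I''}).$$

Summing separately over the signs inside and outside $I$ shows that the law of $\xi(I)/2$ is proportional to $\omega F_IG_I$. All three factors are peaked.

In particular, zero is a most likely value among the $D+1$ values of the total under $\nu_0$. Also $\nu_1(\xi(I)=2j)\le\omega(j)$. A union bound gives $|\xi(I)|\le J^{18}$ for all $I$, except with $\nu_1$-probability $D^2e^{-J^2}$. A prefix is a disjoint union of at most $J$ such intervals and at most one point, and $J^{19}+1\le W$.

(b) One sign changes $\Phi$ by at most $4J^{-15}$. Lemma 6.1(a) gives $\mathbb E_\mu e^{-2(\Phi-\mathbb E_\mu\Phi)}\le e^{16/J^2}\le2$, and Jensen's inequality gives $\mathbb E_\mu e^{-(\Phi-\mathbb E_\mu\Phi)}\ge1$. So $d\mu'/d\mu$ has second moment at most $2$ under $\mu$. Apply the Cauchy–Schwarz inequality. □

**The programs.** The program $\mathcal G_0$ is one node whose successors are the two exits. The program $\mathcal G_k$ has $S$ *columns*. Column $1$ has the single site $0$. Column $t>1$ has the sites $x\in[-2W,2W]$ with $x\equiv t-1\pmod 2$. Each site holds a copy of $\mathcal G_{k-1}$, called a *child*.

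For $t<S$, the exit $\pm$ of the child at $(t,x)$ is identified with the entry of the child in column $t+1$ whose site is nearest to $x\pm1$. For $t=S$, it is identified with the exit $+$ of $\mathcal G_k$ if $x\pm1>0$, and with the exit $-$ otherwise.

Order the nodes of a layer first by site and then within the child. Sites in a column are at least $2$ apart, so $\mathcal G_k$ is an ordered program. It has length $S^k$ and, for $k\ge1$, width at most $w^k$.

**The input laws.** The law $P_0^\pm$ gives the single node the sign $\pm$. Given $P_{k-1}^\pm$, define a reference law $Q$ as follows.

1. Split the columns into $B$ consecutive *segments* of length $D$. Draw $\xi$ from $\nu$ independently on each segment, and put $h_t=\sum_{i\le t}\xi_i$. The *core* of column $t$ consists of its children with $|x-h_{t-1}|\le2J^{13}$.
2. Independently draw $e_1,\dots,e_S$, each Bernoulli with mean $M/S$. Column $t$ has a *defect* if $e_t=1$.
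3. Give a child in column $t$ the sign $-\xi_t$ if it is in the core and $e_t=1$. Otherwise give it the sign $\xi_t$. Draw the children's inputs independently from $P_{k-1}^{+}$ or $P_{k-1}^{-}$, according to their signs.

Let $d_t=-\sum_{i\le t}e_i\xi_i$. The law $P_k^\pm$ is the law of the input under $Q$, conditioned on

$$d_S=\pm1\quad\text{and}\quad\max_t|d_t|\le J^{13}.\tag{1}$$

The proof of Lemma 6.8 shows that these events have positive probability.

Under $P_k^\pm$ the path ends at the exit $\pm$. Indeed, by induction on $k$ and $t$, it enters column $t$ at the site $h_{t-1}+2d_{t-1}$. This site exists and belongs to the core, so the path moves by $\xi_t(1-2e_t)$. It finishes at $h_S+2d_S=\pm2$.

### C. Indistinguishability Analysis

Define

$$N_0=\Big(\frac{\zeta}{4\Delta^2}\Big)^{1-\gamma},\qquad N_k=\Big(1-\frac4J\Big)\,S\,(3mBw)^{-\gamma}N_{k-1}.\tag{2}$$

We prove the following statement by induction.

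> $(\mathrm I_k)$ For every strategy on $\mathcal G_k$ with budget $N_k$, the laws of the transcript under $P_k^+$ and $P_k^-$ satisfy $d_H^2\le\zeta$.

Lemmas 6.5–6.7 assume $(\mathrm I_{k-1})$. For a child $c$, let $\sigma_c$ be the restricted transcript, and define its *load* as

$$\min\{2,\ \mathrm{weight}(\sigma_c)/N_{k-1}\}.$$

The load of a set of children is the sum of their loads. Its *ratio* is $\prod_c P_{k-1}^+(\sigma_c)/P_{k-1}^-(\sigma_c)$. The set is *lucky* if, after some batch, its load is at most $1$ and its ratio is outside $[1/2,2]$.

*Lemma 6.5:* Fix a set of at most $w$ children with a common, fixed sign. Suppose their inputs are drawn as in Step 3, independently of all other inputs. Under any strategy, the set is lucky with probability at most $24w\zeta$.

*Proof.* Fix the rewards of all other nodes in advance. Stop the strategy before any batch that would raise the load of the set above $1$, or as soon as the ratio leaves $[1/2,2]$. Each child in the set then has budget $N_{k-1}$.

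Let $P$ be the law of the stopped transcript, and $P'$ its law under the opposite common sign. Apply Lemma 6.3 with $\phi_c=\sqrt{P_{k-1}^+P_{k-1}^-}$. It gives $d_H^2(P,P')\le1-(1-\zeta)^w\le w\zeta$, so

$$\mathbb E_P\big(\sqrt{P'/P}-1\big)^2\le2w\zeta.$$

When the set is lucky, the squared term exceeds $1/12$. Markov's inequality finishes the proof. □

A segment without defects is *clean*. Consider a clean segment on its own: $\xi\sim\nu$, and every child in column $t$ has sign $\xi_t$.

A column is *open* until the first batch after which its load exceeds $1$ or its ratio is outside $[1/2,2]$. The *window* consists of the first $m$ and the last $m$ open columns of the segment, or of all open columns if there are at most $2m$. These notions depend only on the transcript. A column is *resolved* if the final ratio of its core is outside $[1/2,2]$.

Let $U_t$ be the final load of column $t$. Let $X_t$ be the part of it added by batches that begin with $t$ in the window. The *score* of the segment is

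$$\Gamma=\#\{\text{resolved columns}\}-\frac13\sum_t(2U_t+X_t)\ \in[-2wD,\,D].$$

The next lemma says that load outside the window is worth only two thirds of load inside it.

*Lemma 6.6:* Every strategy on a clean segment has $\mathbb E\Gamma\le D/J$.

*Proof.* By Lemma 6.4(a), replacing $\nu$ by $\nu_1$ changes $\mathbb E\Gamma$ by at most $3wD^3e^{-J^2}=o(1)$. We therefore take $\xi\sim\nu_1$, allowing cores to be empty.

*Step 1: accounting.* Let $Y_t$ be the load added to column $t$ by batches that begin with $t$ open and outside the window. Split it as $Y_t^{\rm in}+Y_t^{\rm out}$, according to whether the child is in the core.

Suppose $t$ is resolved, and neither the column nor its core is lucky. Then the final load of the core exceeds $1$, so $U_t-Y_t^{\rm out}>1$. Also, the column stays open until its load exceeds $1$, so $X_t+Y_t>1$. Hence the quantity

$$\frac{2(U_t-Y_t^{\rm out})+X_t+Y_t}{3}=\frac{2U_t+X_t}3+\frac{Y_t^{\rm in}-Y_t^{\rm out}}3$$

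exceeds $1$ in this case, and it is always nonnegative. Applying Lemma 6.5 conditionally on $\xi$ gives

$$\mathbb E\Gamma\le48w\zeta D+\frac13\,\mathbb E\sum_t\big(Y_t^{\rm in}-Y_t^{\rm out}\big).\tag{3}$$

The first term is $\mathcal O(D/J^2)$. It remains to bound the second by $o(1)$.

*Step 2: the window contains many pairs of opposite signs.* Suppose more than $2m$ columns are open. Pair the $i$-th of the first $m$ open columns with the $i$-th of the last $m$. Call the window *mixed* if $\xi$ has opposite signs on at least $m/J=J^{27}$ pairs.

Let $\lambda_t$ be the current ratio of column $t$. Under either prior $\nu_0$ or $\nu_1$, the posterior of $\xi$ is proportional to the prior times $\prod_{t:\,\xi_t=+1}\lambda_t$.

First take the prior $\nu_0$, and condition also on the signs outside the window. The posterior is then proportional to $e^{-\Phi}\mu$, where $\mu$ is a product law whose signs have odds in $[1/2,2]$. Under $\mu$, the pairs have opposite signs independently, each with probability at least $4/9$. By Hoeffding's inequality and Lemma 6.4(b), the window fails to be mixed with posterior probability at most $2e^{-m/8}$.

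The set of open columns only shrinks, so it takes at most $D+1$ values in a run. Apply the last bound when each value first appears. Then pass from $\nu_0$ to $\nu_1$ by Lemma 6.4(a). Under $\nu_1$, the probability of ever having more than $2m$ open columns and an unmixed window is at most

$$p_0=2(D+1)^2e^{-m/8}.$$

*Step 3: a mixed window hides the cores.* Fix a transcript and a child at $(t,x)$, where $t$ is open and outside the window. Every pair has one column before $t$ and one after $t$.

Condition on which pairs have opposite signs, assuming there are at least $J^{27}$, and on all signs outside those pairs. What remains is one orientation for each such pair, and every choice of orientations preserves $\sum\xi=0$. Their posterior is therefore proportional to $e^{-\Phi}\mu$, where $\mu$ is a product law with odds in $[1/4,4]$.

Under $\mu$, the variable $h_{t-1}/2$ is a constant plus a sum of independent Bernoulli variables with total variance $\Omega(J^{27})$. By Lemma 6.2,

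$$\mu\big(|h_{t-1}-x|\le2J^{13}\big)=\mathcal O(J^{-1/2}).$$

By Lemma 6.4(b), the posterior probability that the window is mixed and the child is in the core is $\mathcal O(J^{-1/4})\le1/2$.

The load that the next batch adds to each child is determined by the current transcript, and the total load is at most $2wD$. Summing over batches and children gives

$$\mathbb E\sum_tY_t^{\rm in}\le\frac12\,\mathbb E\sum_tY_t+2wDp_0.$$

So the expectation on the right of (3) is at most $4wDp_0=o(1)$, as required. □

*Lemma 6.7:* Run a strategy with budget $N_k$ under $Q$. With probability at least $1-e^{-J^2}$, at least $S/J$ columns have a core whose final ratio is in $[1/2,2]$.

*Proof.* By Lemma 6.1(b), there are at most $2M$ defects, except with probability $2e^{-3M/8}$. Fix such a vector $e$. Since $2M\le B/J$, the clean segments contain at least $(1-1/J)S$ columns.

The segments are independent given $e$, because $h$ vanishes at their endpoints. Fix all randomness in the segments that are not clean. By Lemmas 6.6 and 6.1(a), every strategy on a single clean segment satisfies

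$$\mathbb Ee^{y\Gamma}\le\exp\big(yD/J+9y^2w^2D^2/8\big)\qquad(y>0).$$

Apply the upper bound of Lemma 6.3 to the clean segments, each with budget $N_k$. Take $\phi_i(\sigma_i)$ to be the probability of the answers in $\sigma_i$ times the posterior mean of $e^{y\Gamma_i}$. The bounds on the exponential moments then multiply. Optimizing $y$ in Markov's inequality gives

$$\mathbb P\Big(\sum_i\Gamma_i\ge\frac{2S}J\Big)\le\exp\Big(-\frac{2B}{9J^2w^2}\Big)=e^{-\Omega(J^3)}.$$

We next bound $\frac13\sum_t(2U_t+X_t)$ over all clean segments. Consider a batch of size $q$ that makes $q_c$ pulls in child $c$. Put $a_c=1$ if $c$ is in a window when the batch begins, and $a_c=2/3$ otherwise. By Hölder's inequality, the batch contributes at most

$$\frac1{N_{k-1}}\sum_ca_cq_c^{1-\gamma}\le\frac{q^{1-\gamma}}{N_{k-1}}\Big(\sum_ca_c^{2J}\Big)^{\gamma}.$$

Moreover,

$$\sum_ca_c^{2J}\le2mBw+Sw(4/9)^J\le3mBw.$$

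By (2), the total over all batches is at most $(1-4/J)S$. Outside the two exceptional events, the clean segments thus contain at most $(1-2/J)S$ resolved columns. At least $S/J$ of their columns are unresolved. □

*Lemma 6.8:* Statement $(\mathrm I_k)$ holds for every $k\ge0$.

*Proof.* For $k=0$, the inequality $(\sum q_r)^{1-\gamma}\le\sum q_r^{1-\gamma}$ shows that at most $\zeta/(4\Delta^2)$ pulls are made. The two laws of one reward have $d_H^2\le4\Delta^2$. Since $d_H^2$ is subadditive on products, $(\mathrm I_0)$ follows.

Let $k\ge1$. Under $Q$ and given $\xi$, the variable $d_S$ is the difference of two independent $\mathrm{Bin}(S/2,M/S)$ variables. Each of them has at least half its mass on $\mathcal O(\sqrt M)$ values, so $Q(d_S=0)=\Omega(M^{-1/2})$ by Cauchy–Schwarz. Symmetry and the second bound of Lemma 6.2 then give

$$\kappa:=Q(d_S=1)=Q(d_S=-1)=\Omega(M^{-1/2}).$$

Given $\xi$, the mean of $d_t$ has absolute value at most $MW/S\le1$. Lemma 6.1(b) therefore gives

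$$Q\big(\max_t|d_t|>J^{13}\big)\le2e^{-J^2/3}.$$

So the events (1) have positive probability. Moreover, $P_k^\pm$ is within total variation distance $2e^{-J^2/3}/\kappa=o(\zeta)$ of the input law under $Q^\pm:=Q(\cdot\mid d_S=\pm1)$. By the triangle inequality for $d_H$, it suffices to show that the laws of $(\sigma,\xi)$ under $Q^+$ and $Q^-$ have $d_H^2=o(\zeta)$.

Put $f(j)=Q(d_S=j\mid\sigma,\xi)$. By Bayes' rule, this squared distance equals

$$\frac1{2\kappa}\,\mathbb E_Q\big(\sqrt{f(1)}-\sqrt{f(-1)}\big)^2.\tag{4}$$

Given $(\sigma,\xi)$, the variables $e_t$ are independent under $Q$, because the likelihood factors over the columns. The posterior odds of $e_t=1$ are the prior odds multiplied by the ratio of the core, or by its reciprocal.

On the event of Lemma 6.7, at least $S/J$ of the $e_t$ therefore have posterior variance $\Omega(M/S)$. Hence $f$ has variance $\Omega(M/J)$. By the third bound of Lemma 6.2, (4) is at most

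$$\mathcal O(\sqrt M)\Big((J/M)^{3/2}+e^{-J^2}\Big)=\mathcal O(J^{-22.5})=o(\zeta).$$

All constants are independent of $k$, so the induction is complete. □

### D. From Programs to Adaptive Ranking

*Lemma 6.9:* Consider an ordered program of length $n$ and width at most $V$, where $V\ge2$ and $\Lambda\ge6nV^2$. Let $\Delta=\min\{\epsilon,\alpha/K^2\}$. Every input $z$ can be assigned a $K$-armed Bernoulli instance $\beta(z)$, with means in $[1/4,3/4]$, such that:

(a) Each non-exit node $v$ has one arm whose mean is selected by $z_v$ from two values at distance $2\Delta$. All other means are fixed.

(b) Two designated arms share a class exactly when the path ends at $+$.

(c) $\Delta_{\min}=\Delta$ and $H(\beta(z))\le7n/\Delta^2$.

*Proof.* We arrange the arms in successive *tiers* and give each arm an integer *position*. Layer $t<n$ contributes the following tiers, in this order.

- A *node tier*. The $i$-th lowest node of the layer has an arm at position $2i-2Vt$.
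- A *probe tier*. A node $v$ at position $j$ has a *probe* at position $j$ and a *fallback* at position $j-1$. Let $\varphi(j)$ and $\varphi(j-1)$ be the positions of $v^+$ and $v^-$ in the next node tier.
- *Routing tiers*. Let $j_1<\dots<j_r$ be the positions in the probe tier. For $i=1,\dots,r$, the $i$-th routing tier has one arm at each position of the set $\{\varphi(j_1),\dots,\varphi(j_i),j_{i+1},\dots,j_r\}$.

Layer $n$ contributes only its node tier, whose two arms are the designated ones. The map $\varphi$ is nondecreasing because the program is ordered, and all its values are below $j_1$. There are at most $3nV+1$ tiers and at most $6nV^2\le K$ arms. Add copies of the lower exit arm until there are $K$ arms.

Let $s=\alpha/K$. An arm at position $j$ of tier $p$ has mean $a_p+sj$, except that the probe of $v$ is raised by $2\Delta$ when $z_v=-1$. Here $a_0=3/4-2s$ and

$$a_p=a_{p-1}-\alpha-\begin{cases}\Delta&\text{if tier }p\text{ is a probe tier},\\ s/2&\text{otherwise.}\end{cases}$$

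This gives (a). Any two positions differ by at most $2Vn$, and $K\ge12nV$. So means in one tier differ by at most $\alpha/4$, and an arm $d$ tiers later is lower by at least $d\alpha-\alpha/4$. Since $1/\alpha>\Lambda-1\ge10nV$, all means lie in $[3/4-4nV\alpha,\,3/4]\subset[1/4,3/4]$.

Suppose an anchor is an unraised arm at position $j$ of tier $p$. All arms of tier $p$ are at least $3\alpha/4$ above its cut, and all arms from tier $p+2$ on are at least $3\alpha/4$ below it. There are two cases.

- Tier $p+1$ is a probe tier. The anchor belongs to a node $v$, and its cut is $a_{p+1}+sj+\Delta$. The next anchor is the unraised probe of $v$ if $z_v=+1$, and the fallback of $v$ otherwise.
- Tier $p+1$ is any other tier. The cut is $a_{p+1}+sj+s/2$. The next anchor is the arm of tier $p+1$ with the largest position not exceeding $j$.

Thus the $i$-th routing tier sends $j_i$ to $\varphi(j_i)$ and preserves every other position of the preceding tier. Node tiers preserve the position as well. By induction, the anchors in the node tiers trace the path of $z$. If the path ends at $+$, both exit arms lie in the last class. Otherwise the upper exit arm lies in the preceding class. This proves (b).

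We have $g_l=\Delta$ for the $n$ anchors that are non-exit nodes, and $g_l\ge s/2$ for all other anchors. For each of those $n$ anchors, only the anchor itself and its probe are closer than $s/2$ to the anchor or its cut. Hence $2n$ arms have $\Delta_i=\Delta$, and all others have $\Delta_i\ge s/2\ge K\Delta/2$. Using $\epsilon\ge\Delta$, we obtain $H\le(4n+3)/\Delta^2$, which proves (c). □

We can now prove the main result.

*Theorem 6.1:* There is an absolute constant $J_0$ with the following property. Let $J\ge J_0$ be an integer, and let $\Lambda\ge4^J$ and $\rho\ge1$. There is a finite family of $K$-armed Bernoulli instances, all with $\Delta_{\min}=\min\{\epsilon,\alpha/K^2\}$, such that any algorithm, private or not, that solves each member $\beta$ with $\rho H(\beta)$ pulls and $R$ batches has

$$R\ \ge\ \frac{\Lambda^{\,1-135(\log_2J)/J}}{(\rho J^{23})^{2J}}.$$

The same holds if the algorithm only has to decide whether two designated arms share a class.

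*Proof.* Let $k$ be the largest integer with $6(Sw^2)^k\le\Lambda$. Since $6Sw^2\le4^J$ and $S\ge2^J$, we have $1\le k\le(\log_2\Lambda)/J$. Apply Lemma 6.9 to $\mathcal G_k$ with $n=S^k$ and $V=w^k$, and take the family of all $\beta(z)$.

Put $T=7\rho n/\Delta^2$. Stop the algorithm, with an arbitrary answer, before any batch that would exceed $T$ pulls or $R$ batches. It still determines the exit with probability at least $2/3$ on every input.

Fix its internal randomness and the rewards of all arms with fixed means. This gives a strategy on $\mathcal G_k$, which has budget $R^\gamma T^{1-\gamma}$ by Hölder's inequality. If this budget were at most $N_k$, Lemma 6.8 would bound the total variation distance between the two transcript laws by $\sqrt{2\zeta}<1/3$. Averaging over the fixed randomness would contradict the success probability. Hence $R^\gamma T^{1-\gamma}>N_k$.

Substituting (2) and raising to the power $2J$ gives

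$$R>n\Big(\frac{\zeta}{28\rho}\Big)^{2J-1}\Big(\frac{(1-4/J)^{2J}}{3mBw}\Big)^k\ge n\,(28\rho J^{22})^{-2J}J^{-94k}.$$

Here we used $3mBw\le9J^{93}$ and $(1-4/J)^{2J}\ge e^{-9}$. The maximality of $k$ and $w^2\le J^{41}$ give $n\ge\Lambda4^{-J}J^{-41k}$. Therefore

$$R\ge\Lambda J^{-135k}(\rho J^{23})^{-2J},$$

and the bound on $k$ completes the proof. □

*Corollary 6.1:* Consider algorithms that solve every instance with $\Delta_{\min}\ge\min\{\epsilon,\alpha/K^2\}$ using $\rho H$ pulls and $R$ batches, where $\rho\ge1$.

(a) For each $\theta>0$ there is $\theta'>0$ such that, for large $\Lambda$, $R\le\Lambda^{1-\theta}$ implies $\rho>\Lambda^{\theta'}$. In particular, $\rho=\Lambda^{o(1)}$ implies $R\ge\Lambda^{1-o(1)}$.

(b) If $\rho\le(\ln\Lambda)^{\mathcal O(1)}$, then $R\ge\Lambda\exp\big(-\mathcal O(\sqrt{\ln\Lambda}\,\ln\ln\Lambda)\big)$.

(c) Suppose $K$, $1/\alpha$ and $1/\epsilon$ are at most $\Lambda^{\mathcal O(1)}$. Then an $\epsilon$-differentially private algorithm attains $\rho=\mathcal O(\log\Lambda)$ with $R=\mathcal O(\Lambda\log\Lambda)$. For each $x\in[0,1]$, such an algorithm also attains $\rho=\mathcal O(K^x\log K)$ with $R=\mathcal O(K^{1-x}\log K)$.

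*Proof.* For (a), fix $J\ge J_0$ with $135(\log_2J)/J\le\theta/2$ and take $\theta'=\theta/(5J)$. For (b), take $J=\lceil\sqrt{\log_2\Lambda}\,\rceil$. For (c), use Theorems 5.1 and 5.2 with $\delta=1/3$, and with $u=1$ or $u=\lceil K^x\rceil$. □

## VII. Conclusion

We determined the exponent of the worst-case batch complexity of adaptive ranking at near-optimal cost. For polynomially bounded parameters and inverse gaps, a cost of $\Lambda^{o(1)}H$ requires $\Lambda^{1-o(1)}$ batches, and $\mathcal O(\Lambda\log\Lambda)$ batches suffice even under differential privacy. When also $\alpha\le1/K$, a polynomial saving in batches is possible exactly when a polynomial overhead in pulls is accepted. Forming the classes one after another, as PPAR does, is therefore essentially unavoidable for a sample-efficient algorithm in the worst case. The exact relation between the two polynomial exponents remains open.
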